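# Pooled Design for Multi-Gene Perturbation Experiments: Nearly Tight Bounds for Noiseless Low-Degree Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

When several genes can be perturbed at once, the number of candidate perturbations is exponential in the number $n$ of genes. We ask how many noiseless experiments are needed to find one in the top $\tau$-quantile, the objective of Pacchiano et al. (2023). Quantiles refer to perturbing each gene independently with probability $\alpha\in[1/n,1/2]$. Any set of genes may be queried, and the response is a polynomial of fixed degree $k$. For $\tau\le e^{-3}$ we show that the query complexity is
$$\min\Big\{\frac1\tau,\; n^k,\; \Big(\frac{\ln(1/\tau)}{\alpha}\Big)^k\Big\}$$
up to factors polynomial in $\ln\ln(1/\tau)$ and $\ln(e/\alpha)$. The lower bound holds for all randomized adaptive learners. The upper bound uses two batches and unrestricted computation. It rests on a nested random pooling of the genes that contains a top-quantile perturbation with constant probability, whatever the response function. We also give a linear example in which, as $n\to\infty$, Optimistic Arm Elimination with the maximum acquisition objective needs order $1/\tau$ queries. This is exponentially more than necessary.

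## 1 Introduction

A laboratory that wants to improve a cellular phenotype rarely needs the single best genetic edit. An edit that beats all but a small fraction $\tau$ of the candidates is usually enough. Pacchiano, Wulsin, Barton and Voloch (2023) formalize this goal as $\tau$-quantile optimality with noiseless batch queries, and propose Optimistic Arm Elimination (OAE). For a class of Eluder dimension $d$ and misspecification $\omega$, they bound its regret over $T$ batches of size $b$ by $O(db+\omega\sqrt d\,Tb)$. They leave multi-gene perturbations for future work.

The usual model for such perturbations is a polynomial of degree $k$, which allows interactions among up to $k$ genes. Its Eluder dimension is at least of order $n^k$. Random search reaches the top $\tau$-quantile after about $1/\tau$ queries. We determine, up to logarithmic factors, how far these two guarantees can be improved.

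Write $L=\ln(1/\tau)$, and consider uniformly weighted perturbations of $n\ge L$ genes. For fixed $k$, the optimal number of noiseless queries lies between constant multiples of $L^k$ and $L^k\ln^{3k}L$, however many genes there are. If the reference distribution perturbs each gene with a smaller probability $\alpha$, then $L/\alpha$ takes the place of $L$, until one of the two baselines becomes cheaper.

The upper bound comes from a statement that needs no model. We draw roughly $L/\alpha$ random sets of genes, called pools. For every response function, with probability at least $4/5$, some disjoint union of pools is $\tau$-quantile optimal. A screen of all $k$-way combinations of pools then replaces the screen of all $k$-way combinations of genes.

We also examine the algorithm and the misspecification term of Pacchiano et al. On a linear class with many genes, the version of OAE that they analyze needs order $1/\tau$ queries. For uniformly weighted perturbations and $\mathrm{poly}(L)$ queries, the best possible amplification of $\omega$ is $L^{k/2}$ up to powers of $\ln L$, in place of $\sqrt d$.

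## 2 Related Work

**Parallel and Noiseless Bandits** Chan et al. (2021) and Pacchiano et al. (2023) analyze batch optimism through the Eluder dimension of Russo and Van Roy (2013). Brukhim et al. (2025) study the query complexity of finding a nearly optimal arm with and without noise. These guarantees compare with the best available arms. Du et al. (2020) and Lattimore et al. (2020) identify the amplification of misspecification in linear models. Proposition 4.4 applies their arguments to our setting.

**Quantile Objectives** Top-quantile arms are a standard target in unstructured bandits with infinitely many arms (Aziz et al., 2018). In combinatorial optimization the same criterion is called the domination ratio (Alon et al., 2004). There the objective is given explicitly and the resource is running time.

**Random Embeddings** Wang et al. (2016) and Nayebi et al. (2019) optimize in a random subspace when the response has low effective dimension. Cartis et al. (2021) treat Lipschitz objectives. Klartag and Regev (2011) use hypercontractivity to show that random subspaces sample arbitrary large subsets of the sphere. On the cube, the standard embedding hashes each coordinate to one bucket, and separating $m$ relevant coordinates takes order $m^2$ buckets. Nesting avoids this quadratic cost.

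**Learning Polynomials** Few queries suffice to recover a sparse polynomial (Stobbe and Krause, 2012) or to approximate a bounded low-degree one in mean square (Eskenazis and Ivanisvili, 2022). We assume no sparsity, and no fixed mean-square accuracy guarantees quantile optimality.

**Hashing and Hitting Sets** The nesting is modeled on the two-level hashing of Fredman et al. (1984). Related block constructions give hitting sets for subcubes (Naor et al., 1995) and combinatorial rectangles (Linial et al., 1997). We must hit arbitrary sets, and we count the pools that generate the hitting set, not its points. For this we use the restriction method of Keevash et al. (2024) and an inequality of Keller et al. (2023). Our lower bound moves an instance within the kernel of the queries, as in the deterministic bounds of Graur et al. (2020). Separating the scales of the coefficients makes this work against randomized learners.

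## 3 Problem Definition

The arms are $\mathcal A=\{0,1\}^n$, and we identify an arm with the set of genes it perturbs. Under the reference distribution $\mu$, the coordinates are independent and equal $1$ with probability $\alpha\in(0,1/2]$. We use the same letter for its marginals. The class $\mathcal P_k$ consists of all real polynomials of degree at most $k$ on $\mathcal A$.

The learner queries arbitrary arms in batches and observes the exact values of a response function $y_\star:\mathcal A\to\mathbb R$. Its objective is the following.

> **$\tau$-quantile optimality.** An arm $a$ is $\tau$-optimal if $\mu\{a':y_\star(a')>y_\star(a)\}\le\tau$.

The $\tau$-optimal arms have total mass greater than $\tau$. Indeed, if some arm is not $\tau$-optimal, take the best such arm. The arms that beat it are all $\tau$-optimal and have mass greater than $\tau$.

We write $y_\tau$ for the smallest response of a $\tau$-optimal arm. Throughout,
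$$L=\ln(1/\tau)\ge3,\qquad \lambda=\ln(e/\alpha).$$

**Evaluation.** As in Pacchiano et al. (2023), the learner is judged by the best arm it has queried. Let $\mathbb Q_k(n,\alpha,\tau)$ be the least $N$ such that some randomized learner, making $N$ queries, finds a $\tau$-optimal arm with probability at least $2/3$ for every $y_\star\in\mathcal P_k$. Learners are measurable and may be fully adaptive. Computation is not counted.

## 4 Nested Pooling

A *pool* is a set of genes. The *library* $\mathcal L$ of a family of pools is the set of all unions of pairwise disjoint pools, including the empty union. Algorithm 1 uses the parameters
$$r=\lceil L/\ln L\rceil,\qquad t=\lceil\ln(10r)\rceil,\qquad r'=O\big((\lambda\ln L)^2\big),\qquad q'=O\big(\lambda\ln L/\alpha\big).$$
The exact values of $r'$ and $q'$ are given in Appendix A.1.

> **Algorithm 1: Nested Pooling**
>
> **Input** Number of genes $n$, rate $\alpha$, quantile $\tau$, degree $k$.
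>
> 1. Assign each gene independently and uniformly to one of $r$ blocks.
> 2. In each block, repeat the following $t$ times independently. Assign each gene independently and uniformly to one of $r'$ sub-blocks. From each sub-block draw $q'$ independent pools, each including every gene of the sub-block independently with probability $\alpha$.
> 3. **First batch.** Query every union of at most $k$ pairwise disjoint pools.
> 4. **Second batch.** Interpolate $y_\star$ on $\mathcal L$ and query a maximizer.

### 4.1 The Statistical Complexity of Quantile Optimality

The first result makes no assumption on the response.

**Theorem 4.1.** *Algorithm 1 draws*
$$D\le C\,\frac L\alpha\,(\lambda\ln L)^3$$
*pools, where $C$ is an absolute constant. For every $n$ and every function $y_\star:\{0,1\}^n\to\mathbb R$, their library contains a $\tau$-optimal arm with probability at least $4/5$.*

Our main result shows that the resulting screen is nearly optimal whenever it improves on the two baselines.

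**Theorem 4.2.** *For each $k\ge1$ there are constants $c_k,C_k>0$ with the following property. Let $n\ge1/\alpha$ and*
$$\Lambda=\min\{1/\tau,\;n^k,\;(L/\alpha)^k\}.$$
*Then*
$$c_k\,\lambda^{-k}\,\Lambda\;\le\;\mathbb Q_k(n,\alpha,\tau)\;\le\;C_k\,(\lambda\ln L)^{3k}\,\Lambda .$$
*The upper bound uses at most two batches. The factor $\lambda^{-k}$ can be omitted when $\tau\le\alpha^{2k}$.*

The proofs are in Appendices A.1 and A.2. Further rounds of experiments therefore save at most a factor polynomial in $\lambda\ln L$.

The number of pools is nearly optimal too. Any $D$ random pools with the property in Theorem 4.1 solve the case $k=1$ with $D+2$ queries. Hence $D+2\ge c_1L/\alpha$ whenever $\tau\le\alpha^2$ and $n\ge L/\alpha$.

Theorem 4.2 does not extend to ReLU networks. For $\alpha=1/2$ and $n\ge\log_2(1/\tau)$, a single ReLU unit can be the indicator of a hidden subcube of mass in $(\tau,2\tau]$. Finding that subcube takes order $1/\tau$ queries.

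### 4.2 The Cost of Optimism

Let $\alpha=1/2$ and $\phi(a)=(2a-\mathbf 1)/\sqrt n$, and consider the linear class
$$\mathcal F=\{a\mapsto\langle\theta,\phi(a)\rangle:\|\theta\|\le1\}\subset\mathcal P_1 .$$
We run the version of OAE covered by the regret bound of Pacchiano et al., with acquisition objective $\mathbb A_{\max,b}$ and an exact fit to the data. Its first batch is uniformly random. Each later batch $B$ maximizes $\sum_{a\in B}f(a)$ jointly over the sets of $b$ unqueried arms and the functions $f\in\mathcal F$ that fit the data. Ties may be broken by any rule based on the history.

**Theorem 4.3.** *Fix $b$, $T$ and $\tau$. Let $y_\star=\langle\theta_\star,\phi(\cdot)\rangle$ with $\theta_\star$ uniform on the unit sphere. Then*
$$\limsup_{n\to\infty}\ \mathbb P(\text{OAE queries a $\tau$-optimal arm within $T$ batches})\le(b+T-1)\,\tau .$$

The proof is in Appendix A.3. Success probability $2/3$ for all $n$ thus requires at least $2/(3\tau)$ queries. Algorithm 1 solves the same problem with $O(L\ln^3L)$ queries.

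### 4.3 Misspecified Responses

Since Theorem 4.1 holds for every function, misspecification affects only the interpolation step.

**Proposition 4.4.** *Let $\omega>0$, and consider responses with $\|y_\star-f\|_\infty\le\omega$ for some $f\in\mathcal P_k$.*

1. *Let $R=(D+1)^k$. Two batches and $O(R\ln\ln R)$ queries find, with probability at least $4/5$, an arm with response at least $y_\tau-2\omega(1+\sqrt{2R})$.*
2. *Let $\alpha=1/2$ and $m=\lceil\log_2(1/\tau)\rceil-1$, and suppose $2\ln(6N)<m\le n$. For every learner making $N$ queries there is such a response for which, with probability at least $2/3$, every queried arm falls short of $y_\tau$ by*
$$\omega\Big(\frac{m}{2\ln(6N)}\Big)^{k/2}.$$

The proof is in Appendix A.4. For $\alpha=1/2$, fixed $k$ and $N$ polynomial in $L$, both shortfalls equal $\omega L^{k/2}$ up to powers of $\ln L$. We do not claim that part 1 is tight for small $\alpha$.

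## 5 Conclusion

For noiseless responses of fixed degree, finding a top-quantile perturbation is about as hard as screening $\min\{n,L/\alpha\}$ genes, unless random search is already cheaper. Two batches nearly achieve this cost. Our constants are large, and the final maximization over the library may take time exponential in the number of pools. We leave open whether $O(L/\alpha)$ pools suffice, and how to handle reference distributions with dependent coordinates.

## A Theoretical Results

### A.1 Pools and their properties

In this section we prove Theorem 4.1. We first analyze a one-level construction that uses many pools per block. We then replace the pools of each block by a few small copies of the same construction.

**Definition A.1.** A nonempty set $A\subseteq\{0,1\}^n$ is *global* if
$$\mu(A\mid a_J=z)\le2^{|J|}\mu(A)\qquad\text{for all }J\subseteq[n],\ z\in\{0,1\}^J.$$
A pair $(X,Y)$ is *$\rho$-correlated* if $X\sim\mu$ and, independently for each $i$, the coordinate $Y_i$ copies $X_i$ with probability $\rho$ and is otherwise drawn afresh.

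Write $f^{=j}$ for the degree-$j$ part of the orthogonal expansion of $f$ in $L^2(\mu)$. We use the level inequality of Keller et al. (2023) in the following form. There is an absolute constant $C_*$, independent of $n$ and $\alpha$, such that every global set $A$ satisfies
$$\|\mathbf 1_A^{=j}\|_2^2\le\mu(A)^2\Big(\frac{C_*\ln(1/\mu(A))}{j}\Big)^j\qquad\text{for }1\le j\le\tfrac14\ln(1/\mu(A)).\tag{1}$$
Put $C_0=C_*+e^4$.

**Lemma A.2.** *Let $\kappa\ge1$, and let $A$ be global with $\mu(A)\ge e^{-\kappa}$. If $(X,Y)$ is $\rho$-correlated, then*
$$\mathbb P(X\in A,\,Y\in A)\le e^{C_0\rho\kappa}\mu(A)^2 .$$

*Proof.* If $\rho>e^{-4}$, the probability is at most $\mu(A)\le e^{\kappa}\mu(A)^2\le e^{e^4\rho\kappa}\mu(A)^2$.

Otherwise we expand it as $\sum_j\rho^j\|\mathbf 1_A^{=j}\|_2^2$. Let $j_0=\lfloor\frac14\ln(1/\mu(A))\rfloor+1$. By (1) and $j^j\ge j!$, the terms with $j<j_0$ sum to at most $e^{C_*\rho\kappa}\mu(A)^2$. By Parseval's identity, the remaining terms sum to at most
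$$\rho^{j_0}\mu(A)\le(e^4\rho)^{j_0}\mu(A)^2\le e^4\rho\,\mu(A)^2 .$$
Finally, $e^{C_*\rho\kappa}+e^4\rho\le e^{C_0\rho\kappa}$. ∎

The one-level construction $\mathrm{Rec}(r,q)$ is the following random set of arms. Assign each gene independently and uniformly to one of $r$ blocks. For each block, draw $q$ independent *patterns* from $\mu$ on its genes. Take all arms formed by choosing one pattern in each block. These arms are disjoint unions of pools from a family of $rq$ pools.

**Lemma A.3.** *Let $\kappa\ge1$, and let $A$ be any set with $\mu(A)\ge e^{-\kappa}$. Let $r,\ell,q_0,q$ be any positive integers with $q\ge2q_0\alpha^{-\ell}$. Then*
$$\mathbb P\big(\mathrm{Rec}(r,q)\cap A=\emptyset\big)\le r\,\frac{(2\kappa/r)^{\ell+1}}{(\ell+1)!}+r\,e^{-q_0/4}+\frac{r\,(e^{C_0\kappa/r}-1)}{q_0}.\tag{2}$$

*Proof.* Choose $(J,z)$ to maximize $2^{-|J|}\mu(A\mid a_J=z)$. Let $A'$ be the set of assignments to the genes outside $J$ that complete $z$ to a member of $A$. By maximality, $A'$ is global. Comparison with $J=\emptyset$ gives $\mu(A')\ge2^{|J|}e^{-\kappa}$, so $|J|\le2\kappa$.

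The probability that some block receives more than $\ell$ genes of $J$ is at most $r\binom{|J|}{\ell+1}r^{-\ell-1}$. This is bounded by the first term of (2).

Suppose no block does. Each pattern then agrees with $z$ on its genes in $J$ with probability at least $\alpha^\ell$. The expected number of agreeing patterns in a block is at least $2q_0$. By the Chernoff bound, every block has at least $q_0$ of them, except with probability $re^{-q_0/4}$.

Both events depend only on the blocks and pattern values of the genes in $J$. Condition on these, and keep the first $q_0$ agreeing patterns of each block. On the genes outside $J$, the kept patterns form a copy of $\mathrm{Rec}(r,q_0)$. It remains to show that this copy meets $A'$.

For $u\in[q_0]^r$, let $x(u)$ use pattern $u_c$ in block $c$. Let $Z$ be the fraction of $u$ with $x(u)\in A'$, so that $\mathbb EZ=\mu(A')$. If $u$ and $u'$ agree in exactly $j$ positions, each gene independently lands in one of those blocks with probability $j/r$. Hence $(x(u),x(u'))$ is $(j/r)$-correlated. For independent uniform $u$ and $u'$, the number $j$ is binomial with parameters $r$ and $1/q_0$. Lemma A.2 gives
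$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\Big(1+\frac{e^{C_0\kappa/r}-1}{q_0}\Big)^r\le e^{\xi},\qquad\text{where }\xi=\frac{r(e^{C_0\kappa/r}-1)}{q_0}.$$
By Cauchy–Schwarz, $\mathbb P(Z>0)\ge e^{-\xi}\ge1-\xi$. ∎

*Proof of Theorem 4.1.* Let $A$ be the set of $\tau$-optimal arms, so $\mu(A)\ge e^{-L}$.

**The outer level.** Take $r=\lceil L/\ln L\rceil\le2L$ and
$$\ell=\lceil16\ln L\rceil,\qquad q_0=\lceil100L^{C_0+1}\rceil,\qquad q=\lceil2q_0\alpha^{-\ell}\rceil .$$
With $\kappa=L$, the first term of (2) is at most $2L(e/8)^{\ell+1}\le2L^{-15}$. The second is at most $2Le^{-25L}$, and the third is at most $1/50$. Thus $\mathrm{Rec}(r,q)$ meets $A$ with probability at least $9/10$.

**The inner level.** Put $L'=\ln(10rq)=O(\lambda\ln L)$ and
$$r'=\lceil20C_0L'^2\rceil,\qquad q_0'=\lceil40C_0L'\rceil,\qquad q'=\lceil2q_0'/\alpha\rceil .$$
Apply (2) with these values, $\kappa=L'$ and $\ell=1$. The three terms are at most $1/10$, $21e^{-10}$ and $1/20$, where the last uses $e^x-1\le2x$ on $[0,1]$. So on any set of genes, $\mathrm{Rec}(r',q')$ misses a given set of mass at least $e^{-L'}$ with probability less than $1/e$. The union of $t$ independent copies misses it with probability at most $e^{-t}\le1/(10r)$.

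**Replacement.** Start from $\mathrm{Rec}(r,q)$. One block at a time, replace the $q$ patterns by the union of $t$ independent copies of $\mathrm{Rec}(r',q')$ on the genes of that block.

To analyze one replacement, condition on the outer partition and on the current pattern sets of all other blocks. Let $S$ be the set of assignments to the block being replaced that the other blocks can complete to a member of $A$. The product of the pattern sets meets $A$ exactly when the pattern set of this block meets $S$. There are two cases.

- If $\mu(S)<e^{-L'}$, the old patterns meet $S$ with probability at most $qe^{-L'}=1/(10r)$.
- If $\mu(S)\ge e^{-L'}$, the new patterns miss $S$ with probability at most $1/(10r)$.

In both cases the probability of meeting $A$ falls by at most $1/(10r)$. After all $r$ replacements it is at least $4/5$.

Every arm of the final product is a disjoint union of pools drawn as in Algorithm 1, so it belongs to $\mathcal L$. Since $rt=O(L)$, the number of pools is $D=rtr'q'=O(L\,L'^3/\alpha)$. ∎

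### A.2 Bounding the query complexity of $\mathcal P_k$

*Proof of the upper bound in Theorem 4.2.* Let $v_1,\dots,v_m\in\{0,1\}^n$ be pairwise disjoint pools. The function $g(u)=y_\star(\sum_iu_iv_i)$ has degree at most $k$ on $\{0,1\}^m$. Its multilinear coefficient at a set $S$ is
$$\sum_{S'\subseteq S}(-1)^{|S|-|S'|}g(\mathbf 1_{S'}),$$
and it vanishes for $|S|>k$. So the first batch determines $g$, and hence determines $y_\star$ on all of $\mathcal L$. By Theorem 4.1, Algorithm 1 succeeds with probability at least $4/5$, using at most $(D+1)^k+1$ queries.

Taking the $n$ single genes as pools gives the bound $(n+1)^k+1$. Drawing $\lceil2/\tau\rceil$ arms from $\mu$ succeeds with probability at least $1-e^{-2}$. We use the cheapest of the three methods. ∎

The lower bound reduces to locating the zero coordinate of a nonnegative vector from linear measurements. For $K>1$ and $w\in\mathbb R^M$, let $c(w)=(K^jw_j)_{j=1}^M$. Let $c^i(w)$ be the same vector with coordinate $i$ set to zero.

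**Lemma A.4.** *Let $\mathcal V\subset\mathbb R^M$ be finite. Let $W$ be uniform on $[1,2]^M$, and let $I$ be independent and uniform on $[M]$. Suppose a randomized algorithm observes $\langle v,c^I(W)\rangle$ for $N$ adaptively chosen $v\in\mathcal V$. It then identifies $I$ with probability at most*
$$\frac{N+1}{M}+\varepsilon_K,$$
*where $\varepsilon_K$ does not depend on the algorithm and tends to $0$ as $K\to\infty$.*

*Proof.* Fix the random seed. For an input $c\in\mathbb R^M$, let $H(c)$ be the $N\times M$ matrix of measurements made and $o(c)$ the output. If $c'-c\in\ker H(c)$, induction on the measurements shows that the runs on $c$ and $c'$ coincide.

Call $i$ *masked* in $H$ if column $i$ lies in the span of the columns $j>i$. Exactly $\operatorname{rank}H\le N$ indices are not masked. For each masked pair $(H,i)$, fix $z\in\ker H$ with $z_i=1$ and $z_j=0$ for $j<i$. There are finitely many matrices with $N$ rows from $\mathcal V$, so the entries of all these vectors are bounded in absolute value by some $\beta$ that does not depend on $K$.

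Fix $i$. For each $H$ in which $i$ is masked, let
$$E_H=\{w\in[1,2]^M:\ H(c(w))=H,\ o(c(w))\ne i\}.$$
Define $\Psi_H(w)=w'$ by
$$w'_j=w_j\quad(j\le i),\qquad w'_j=w_j-K^{i-j}z_jw_i\quad(j>i).$$
This map is a shear, so it preserves volume. It also satisfies
$$c^i(w')=c(w)-K^iw_i\,z .$$
For $w\in E_H$, the run on $c^i(w')$ therefore uses the matrix $H$ and does not output $i$. In particular $w'$ determines $H$, so the sets $\Psi_H(E_H)$ are disjoint. They lie in $[1-2\beta/K,\,2+2\beta/K]^M$. With $\varepsilon_K=(1+4\beta/K)^M-1$, we obtain
$$\mathbb P\big(o(c^i(W))\ne i\big)\ge\mathbb P\big(i\text{ is masked in }H(c(W))\text{ and }o(c(W))\ne i\big)-\varepsilon_K .$$
For every value of $W$, the event on the right holds for at least $M-N-1$ indices $i$. Averaging over $i$ and over the seed proves the lemma. ∎

**Lemma A.5.** *Let $s,p$ be positive integers with $ksp\le n$ and*
$$\big(p\,\alpha\,(1-\alpha)^{sp-1}\big)^k>\tau .\tag{3}$$
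*Then $\mathbb Q_k(n,\alpha,\tau)\ge s^k/3$.*

*Proof.* Choose $k$ disjoint groups of genes, each made of $s$ classes of $p$ genes. For $j=(j_1,\dots,j_k)\in[s]^k$, let
$$\psi_j(a)=\prod_{g=1}^k\big(\text{number of genes perturbed by $a$ in class $j_g$ of group $g$}\big).$$
This is a polynomial of degree $k$ with values in $\{0,1,\dots,p^k\}$. Identify $[s]^k$ with $[M]$, where $M=s^k$, and define
$$y_c=\sum_j(1-c_j)\psi_j\in\mathcal P_k .$$
A query to $y_c$ is equivalent to a linear measurement of $c$ from the finite set $\{(\psi_j(a))_j:a\in\mathcal A\}$.

Let $c=c^I(W)$ with $K>p^k+1$. If $\psi_j(a)>0$ for some $j\ne I$, then $y_c(a)\le p^k+1-K<0$. Hence $y_c(a)>0$ exactly when $I$ is the only index with $\psi_j(a)>0$. This happens whenever each group $g$ has exactly one perturbed gene and that gene is in class $I_g$. By (3), $\mu\{y_c>0\}>\tau$.

Every $\tau$-optimal arm therefore has a positive response and identifies $I$. Lemma A.4 with $K\to\infty$ gives $\mathbb Q_k\ge\frac23s^k-1$. Together with $\mathbb Q_k\ge1$, this implies $\mathbb Q_k\ge s^k/3$. ∎

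*Proof of the lower bound in Theorem 4.2.* In each of two cases we choose a number $x$, set $s=\lfloor x\rfloor$, and check the hypotheses of Lemma A.5 when $s\ge1$. This gives $\mathbb Q_k\ge(x/2)^k/3$, a bound that is trivial when $s=0$.

Suppose first that $\tau\le\alpha^{2k}$. Take $p=1$ and $x=\min\{n,L/(4\alpha)\}/k$, so that $ks\le n$. Since $1-\alpha\ge e^{-2\alpha}$,
$$\big(\alpha(1-\alpha)^{s-1}\big)^k>\alpha^ke^{-2\alpha ks}\ge e^{-L/2}e^{-L/2}=\tau .$$
Thus $\mathbb Q_k\ge c_k\min\{n,L/\alpha\}^k\ge c_k\Lambda$.

Now suppose that $\tau>\alpha^{2k}$. Take $x=\min\{\tau^{-1/k},1/\alpha\}/(9k)$ and $p=\lfloor1/(k\alpha s)\rfloor\ge1$. Then $ksp\le1/\alpha\le n$. Also $p\alpha\ge1/(2ks)$ and $(1-\alpha)^{sp-1}\ge(1-\alpha)^{1/\alpha}\ge1/4$. So the left side of (3) is at least $(8ks)^{-k}>\tau$.

It follows that $\mathbb Q_k$ is at least a constant, depending on $k$, times $\min\{1/\tau,\alpha^{-k}\}$. In this case $L<2k\lambda$, so that minimum is at least $(2k\lambda)^{-k}\Lambda$. ∎

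### A.3 Optimism with many genes

*Proof of Theorem 4.3.* We identify arms with their unit feature vectors. Put $N=Tb$. All limits are taken as $n\to\infty$, and $o_P(1)$ denotes a quantity that tends to zero in probability.

Since $\max_i|\theta_{\star,i}|=o_P(1)$, the Berry–Esseen theorem gives $\sqrt n\,y_\tau=z_\tau+o_P(1)$, where $z_\tau$ is the upper $\tau$-quantile of the standard normal law. For each arm $x$ of the first batch, $\sqrt n\langle\theta_\star,x\rangle$ is asymptotically standard normal. That batch therefore succeeds with probability at most $b\tau+o(1)$.

Consider a later batch. Let $P$ be the orthogonal projection onto the span of the queried arms, and let $\hat\theta=P\theta_\star$. The history determines $\hat\theta$. By rotation invariance and induction over the queries, the conditional law of $P^\perp\theta_\star$ is uniform on the sphere of radius $\sqrt{1-\|\hat\theta\|^2}$ in the range of $P^\perp$.

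Each new direction adds at most $1/(n-N)$ to $\mathbb E\|\hat\theta\|^2$. So $n\|\hat\theta\|^2$ is bounded in probability. For any vector $v$ determined by the history,
$$\mathbb E\big[n\langle\theta_\star,v\rangle^2\mid\text{history}\big]\le\Big(n\|\hat\theta\|^2+\frac n{n-N}\Big)\|v\|^2 .\tag{4}$$

The average of $\|Px\|^2$ over all arms is at most $N/n$. Choose an arm $x_0$ with $\|Px_0\|^2\le N/n$. The parameter
$$\theta_0=\hat\theta+\sqrt{1-\|\hat\theta\|^2}\;P^\perp x_0$$
fits the data, has norm at most one, and satisfies $\|\theta_0-x_0\|=o_P(1)$. The $n$ neighbors of $x_0$ are at distance $2/\sqrt n$ from it, and at least $b$ of them are unqueried once $n\ge N+b$. The optimal acquisition value is therefore $b-o_P(1)$.

Let $(\tilde\theta,B)$ be the pair selected by OAE. Each term $\langle\tilde\theta,x\rangle$ with $x\in B$ is at most one, so each is $1-o_P(1)$. Hence $\|x-\tilde\theta\|=o_P(1)$ for all $x\in B$. Put $\eta=P^\perp\tilde\theta$. Since $P\tilde\theta=\hat\theta$, we get $\|x-\eta\|=o_P(1)$ for all $x\in B$, and $\|\eta\|=1-o_P(1)$.

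By (4), every $x\in B$ satisfies
$$\sqrt n\langle\theta_\star,x\rangle=\sqrt n\langle\theta_\star,\eta\rangle+o_P(1).$$
The conditional law of $P^\perp\theta_\star$ shows that $\sqrt n\langle\theta_\star,\eta\rangle$ is asymptotically standard normal. The whole batch thus contains a $\tau$-optimal arm with probability $\tau+o(1)$. A union bound over the batches completes the proof. ∎

### A.4 Misspecification

*Proof of Proposition 4.4.* For part 1 we use the following optimal design result (see Lattimore et al., 2020). For a linear space of functions on a finite set, of dimension at most $R$ with $R\ge3$, there is a distribution $\pi$ on $O(R\ln\ln R)$ points such that every $g$ in the space satisfies
$$\|g\|_\infty\le\sqrt{2R}\,\|g\|_{L^2(\pi)} .$$

By the interpolation argument of Appendix A.2, the restriction of $\mathcal P_k$ to $\mathcal L$ has dimension at most $R$. Query the support of $\pi$, and let $\hat f$ be the $\pi$-weighted least squares fit. Orthogonal projection is a contraction, so $\|\hat f-f\|_{L^2(\pi)}\le\omega$. Hence $|\hat f-y_\star|\le\omega(1+\sqrt{2R})$ on $\mathcal L$. Now query a maximizer of $\hat f$ on $\mathcal L$, and apply Theorem 4.1 to $y_\star$.

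For part 2, let $\sigma$ be uniform on $\{-1,1\}^m$ and put
$$Z(a)=\sum_{i\le m}\sigma_i(2a_i-1),\qquad h=\sqrt{2m\ln(6N)}<m .$$
Define $f=\omega(Z/h)^k\in\mathcal P_k$ and $y_\star=f\cdot\mathbf 1\{|Z|>h\}$. Then $\|y_\star-f\|_\infty\le\omega$. The maximum of $y_\star$ is attained on a set of mass at least $2^{-m}>\tau$, so $y_\tau=\omega(m/h)^k$.

Fix the learner's seed, and consider the $N$ arms it queries when all responses are zero. By Hoeffding's inequality, each has $|Z|>h$ with probability at most $1/(3N)$ over $\sigma$. So with probability at least $2/3$, every response the learner sees is zero. Averaging over the seed shows that this holds for some fixed $\sigma$. The shortfall is then $y_\tau=\omega\,(m/(2\ln(6N)))^{k/2}$. ∎
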